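\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\om}{\omega}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[The signature process of Hankel matrices]{Log-correlated fluctuations of the signature of Hankel matrices with Brownian entries}
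\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the signature $S_n(t)$ of the full $n\times n$ Hankel matrix $(x_{n+1-i-j}(t))$ built on independent Brownian motions, jointly in size and time. For sizes $n+O(n^{1-\varepsilon})$ and times in a compact subset of $(0,\infty)$, all joint limit points of the signatures divided by $\sqrt{\log n}$ are Gaussian. Sizes of opposite parity are asymptotically independent. For sizes of equal parity at distance $d$, the covariance is $\frac{2}{\pi^2}\log\frac{n}{1+d}+o(\log n)$, provided the times differ by at most $(1+d)/n$. For larger time gaps we obtain upper and lower bounds only. The proof uses rational interpolation, a Coulomb gas of zeros and poles, and a frequency shift that preserves the fine-scale part of one signature and reverses that of the other.
\end{abstract}

\maketitle

\section{Introduction}

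A linear eigenvalue statistic of a real symmetric matrix $H$ is a sum $\Tr\phi(H)=\sum_i\phi(\lambda_i)$. The choice $\phi=\sgn$ gives the \emph{signature}, the number of positive eigenvalues minus the number of negative ones.

The limiting spectral distribution of random Hankel matrices is symmetric \cite{BDJ}, and even and odd test functions behave very differently. Liu, Sun and Wang \cite{LSW} proved a central limit theorem for even monomials. Kumar and Maurya \cite{KM} extended it to process convergence for band matrices with Brownian entries. They also showed that odd monomials vanish on the same scale. Later, Kumar, Maurya and Saha \cite{KMS} proved that for full matrices the moments of $\Tr(H_n/\sqrt n)^p$, with $p\ge3$ odd, converge without any normalization to non-Gaussian values. All these works rest on trace formulas, which do not reach a discontinuous odd function.

For the classical Gaussian ensembles, the number of positive eigenvalues has variance asymptotic to $(\beta\pi^2)^{-1}\log n$ \cite{CGG,MNSV}. Their eigenvalue fluctuations are log-correlated in the energy \cite{Gus}, and also in the size of a minor and in time \cite{Bor}. Here we find such a structure in the odd sector of Hankel matrices, although these matrices contain only $2n-1$ independent variables.

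Let $\{x_j(t);t\ge0\}_{j\in\mathbb Z}$ be independent standard Brownian motions. As in \cite{KM,KMS}, we obtain a Hankel matrix by reversing the rows of the Toeplitz matrix $(x_{i-j})$. We take full bandwidth and put
\[
H_n(t)=\big(x_{n+1-i-j}(t)\big)_{i,j=1}^n,\qquad S_n(t)=\Tr\sgn H_n(t).
\]
Note that $H_n(t)$ is the central principal submatrix of $H_{n+2}(t)$.

\begin{theorem}\label{thm:main}
Fix $\varepsilon>0$ and $r\ge1$. For $1\le i\le r$, let $n_i=n+O(n^{1-\varepsilon})$ be integers whose parities do not depend on $n$, and let $t_i=t_i(n)\in[\varepsilon,1/\varepsilon]$. Suppose that the limits
\[
a_{ij}=\lim_{n\to\infty}\frac{\log\big(n/(1+|n_i-n_j|)\big)}{\log n},\qquad
b_{ij}=\lim_{n\to\infty}\frac{-\log\big(|t_i-t_j|+1/n\big)}{\log n}
\]
exist. Then the vectors $(S_{n_i}(t_i)/\sqrt{\log n})_{i\le r}$ have bounded fourth moments, and every subsequential limit is a centred Gaussian vector. Its covariance satisfies $\Sigma_{ij}=0$ if $n_i-n_j$ is odd, and otherwise
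\[
\frac2{\pi^2}\min(a_{ij},b_{ij})\le\Sigma_{ij}\le\frac2{\pi^2}\,a_{ij}.
\]
In particular, if $b_{ij}\ge a_{ij}$ for all $i,j$, for example if all times are equal, then the vectors converge in distribution and
\[
\Sigma_{ij}=\frac{1+(-1)^{n_i-n_j}}{\pi^2}\,a_{ij}.
\]
\end{theorem}

The case $r=1$ is a central limit theorem with the variance of the Gaussian \emph{unitary} ensemble. The main content of the theorem is the joint law, which has the following consequences for a single input sequence. Write $N_+(n)$ for the number of positive eigenvalues of $H_n(1)$.

\begin{corollary}\label{cor}
\begin{enumerate}[(i)]
\item If $d=n^{\beta+o(1)}$ is an integer and $0<\beta<1$, then
\[
\frac{N_+(n+2d)-N_+(n)-d}{\sqrt{\log d}}\stackrel{d}{\rightarrow}N(0,1/\pi^2).
\]
\item The empirical distribution of the numbers $S_k(1)/\sqrt{\log n}$, $1\le k\le n$, converges weakly in probability to $N(0,2/\pi^2)$.
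\end{enumerate}
\end{corollary}

\begin{remark}
We expect the lower bound in Theorem \ref{thm:main} to be exact also when $b_{ij}<a_{ij}$, but we do not prove this. In particular, we do not prove that $S_n(1)$ and $S_n(2)$ are asymptotically independent. Non-Gaussian entries and narrower bands are not treated.
\end{remark}

The signature is a signed count of the real poles of a rational interpolant of the Fourier transform of the input. These poles approach $\pm1$ through about $\log n$ scales. Coarse frequency scales, which carry the fine dependence on the size, will decorrelate, while the others will agree.

Several ideas come from elsewhere. The relation between signatures and Cauchy indices goes back to Hermite and Hurwitz. Loewner matrices in interpolation are treated in \cite{AA}, and the densities of Pad\'e poles in \cite{Bar}. We use Wegner's averaging \cite{Weg}, the small numerical rank of Cauchy matrices \cite{BT}, and Thoma's isotropic averaging \cite{Tho}. The computation in Subsection \ref{sub:flux} is modelled on Laughlin's flux argument \cite{Lau}. Pickrell's measures on loop groups \cite{Pic} suggested the constant, but they are not used in the proof.

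The paper is organized as follows. Section \ref{sec:prelim} contains the interpolation formulas and states the variance estimate, Proposition \ref{pro:var}. Section \ref{sec:stab} gives some stability estimates. In Section \ref{sec:main} we prove Theorem \ref{thm:main} and Corollary \ref{cor}, and in Section \ref{sec:var} we prove Proposition \ref{pro:var}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $T=\log n$, and $X\approx X'$ means that $(X-X')/\sqrt T\to0$ in probability. A bound holds \emph{with high probability} if, for every $K$, it holds with probability $1-O(n^{-K})$ once its constants are chosen depending on $K$. For vectors in $\mathbb C^2$ we write $U\wedge V=U_1V_2-U_2V_1$.

\subsection{Rational interpolation}
Let $\Omega\subset\mathbb C\setminus\R$ be a set of $N$ \emph{nodes}, closed under conjugation, and let $\Pi(z)=\prod_{\om\in\Omega}(z-\om)$. To \emph{data} $y$ with $y(\bar\om)=\overline{y(\om)}$ we attach
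\[
L(P)=\sum_{\om\in\Omega}\frac{y(\om)P(\om)}{\Pi'(\om)},\qquad \tau_m[y]=\det\big(L(\om^{i+j})\big)_{0\le i,j<m}.
\]
Let $Q_m$ be the monic orthogonal polynomial of $L$ of degree $m$, and put
\[
h_m=L(Q_m^2)=\tau_{m+1}/\tau_m,\qquad R_m(z)=L\big(Q_m(\om)/(z-\om)\big).
\]
The polynomials $q=Q_m$ and $p=\Pi R_m$ satisfy $\deg p<N-m$ and $p=yq$ on $\Omega$. We call $f=p/q$ the interpolant of degree $m$.

For generic data the zeros $z_k$ of $q$ are simple. The residue theorem then gives
\[
L(P)=\sum_kc_kP(z_k)\quad(\deg P<2m),\qquad c_k=-R_m(z_k)/Q_m'(z_k).
\]
For $I\subset\R$ define
\[
W(I)=\sum_{z_k\in I}\sgn c_k .
\]
This depends only on the moments $L(\om^j)$, $j<2m$. A conjugate pair of poles contributes a form of signature zero, so $W(\R)$ is the signature of $(L(\om^{i+j}))_{i,j<m}$.

Since $\Pi>0$ on $\R$, the number $-W(I)$ is the Cauchy index of $f$ on an interval $I$. Up to an error of at most one, it counts the half-turns of the vector $(p,q)$. Hence two such indices differ by at most $k+3$ if the wedge of the corresponding vectors has $k$ zeros in $I$.

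Put $\bQ=|h_m|^{-1/2}(Q_{m+1},Q_m)$ and $\bR=\pm|h_m|^{-1/2}(R_{m+1},R_m)$. The sign is chosen so that $\bQ\wedge\bR=1$, which is possible because $Q_{m+1}R_m-Q_mR_{m+1}=h_m$. Let
\[
K^+(a,b)=\frac{\bQ(a)\wedge\bQ(b)}{a-b},\qquad K^-(a,b)=\frac{\bR(a)\wedge\bR(b)}{a-b}.
\]

\begin{result}[Christoffel--Uvarov formulas, see \cite{BDS}]\label{res:CU}
We have
\[
Q_m(z)=\frac{\tau_m[(z-\om)y]}{\tau_m[y]},\qquad R_m(z)=\frac{\tau_{m+1}[y/(z-\om)]}{\tau_m[y]}.
\]
If $\Delta$ denotes the Vandermonde determinant, then up to a constant sign
\[
\frac{\tau_{m+1\mp k}\big[y\prod_{i\le k}((\om-a_i)(\om-b_i))^{\pm1}\big]}{\tau_{m+1}[y]}=\frac{\det\big(K^\pm(a_i,b_j)\big)_{i,j\le k}}{\Delta(a)\Delta(b)} .
\]
\end{result}

These are rational identities in $y$, so $L$ need not be positive. The formula with $K^+$ is \cite[Theorem 3.2]{BDS}. The one with $K^-$ is the Schur complement formula for adjoining $1/(a_i-\om)$ and $1/(b_j-\om)$ to the polynomials of degree at most $m$, simplified by the Christoffel--Darboux identity.

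We also need
\begin{equation}\label{eq:toda}
\partial_s\partial_{s'}\log\tau_{m+1}\big[y\,e^{s/(a-\om)+s'/(b-\om)}\big]\Big|_{s=s'=0}=-K^+(a,b)K^-(a,b).
\end{equation}
Indeed, with $\theta_a(\om)=1/(a-\om)$, differentiating the determinant gives
\begin{multline*}
\tfrac12(L\otimes L)\big[(\theta_a(\om)-\theta_a(\om'))(\theta_b(\om)-\theta_b(\om'))K^+(\om,\om')^2\big]\\
=\det L(\theta_a\theta_b\bQ\bQ^{\mathsf T}).
\end{multline*}
By orthogonality, $L(\theta_a\bQ\bQ^{\mathsf T})$ equals $\pm\bQ(a)\bR(a)^{\mathsf T}$ plus a constant matrix. Partial fractions now give \eqref{eq:toda}.

\subsection{Polynomial bounds and locality}
Data $\xi$ are \emph{standard} if their values at the upper nodes are independent standard complex Gaussians.

\begin{lemma}\label{lem:wegner}
Let $y=s\xi$, where $\xi$ is standard and $s$ is deterministic and nowhere zero. Give the polynomials of degree less than $m\le N$ the norm $\|P\|^2=\sum_\om|P^2s/\Pi'|$, and let $\mathbf H$ be the operator of the form $L(PP')$. Then
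\[
\|\mathbf H\|\le\max|\xi|,\qquad \P(\|\mathbf H^{-1}\|>x)\le CN/x .
\]
The same holds for complex polynomials and independent data on an arbitrary set of nodes.
\end{lemma}

\begin{proof}
Let $\lambda=L(P^2)$ be an eigenvalue with $\|P\|=1$. Its partial derivatives in the real coordinates of $\xi$ have absolute sum at least $1$. Each coordinate perturbs $\mathbf H$ by an operator of rank at most two, so along it the spectrum crosses almost every level at most twice. Integrating over each coordinate gives $\E\#\{|\lambda|\le1/x\}\le CN/x$. In the complex case, use the real form $\re L(PP')$.
\end{proof}

\begin{lemma}\label{lem:wind}
Let $F$ be holomorphic, with $|F|\le n^C$, in $r_1<|w|<r_2$, where $r_2/r_1\le n^C$. Alternatively, let it be so in the disc $|w|<r_2$, and put $r_1=0$. Let $I$ be a real interval in $r_1n^\eta\le|w|\le r_2n^{-\eta}$. Suppose that $\Psi,\Psi':I\to\R^2$ are continuous, have norms at least $n^{-C}$, and satisfy $|\Psi\wedge\Psi'|^2=|F|$. Then the angles swept by $\Psi$ and $\Psi'$ differ by $O_{C,\eta}(1)$.
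\end{lemma}

\begin{proof}
If $|F|<n^{-4C}$ on $I$, the two vectors are never orthogonal, and we are done. Otherwise $\log|F(w_0)|\ge-O(T)$ at some $w_0\in I$. In a disc, Jensen's formula then bounds the number of zeros in $I$ by $O(1)$.

In an annulus, $\log(n^C/|F|)$ is nonnegative and superharmonic. Hence the mean of $\log|F|$ on $|w|=|w_0|$ is at least $-O(T)$. The circular means are convex in $\log|w|$ and at most $CT$. Their slopes are therefore $O(1)$ at logarithmic distance at least $\eta T/2$ from the boundary. By Jensen's formula, $F$ again has $O(1)$ zeros in $I$.
\end{proof}

\begin{definition}
The \emph{circle model} of size $m$ has $\Pi=z^{2m}+1$, degree $m$ and standard data. Its signed count is denoted by $W_m$. Near $z=1$ we use the coordinate $w$ given by $z=e^{\pi w/m}$, in which the nodes are $w=i(k+\frac12)$.

A \emph{line model} has $z=w$, degree $m$, standard data, and nodes $\pm i(k+\frac12)$, where $k$ ranges over an even number $m$ of consecutive nonnegative integers.

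In both models $y_k$ is the value at $w=i(k+\frac12)$.
\end{definition}

In the circle model the first $2m$ moments are i.i.d.\ centred Gaussians. So $W_m(\R)$ has the law of $S_m(1)$.

In a line model, split the nodes alternately into sets $\{\lambda\}$ and $\{\mu\}$, with $\Pi=\Pi_1\Pi_2$. Suppose that all nodes have modulus at most $n^C$. By interlacing, the residues of $\Pi_1/\Pi_2$ and $\Pi_2/\Pi_1$ have moduli between $n^{-C'}$ and $n^{C'}$. In the bases $\Pi_1/(z-\lambda)$ and $\Pi_2/(z-\mu)$, the form $L(PP')$ has the Loewner matrix
\[
\cL[y]=\Big(\frac{y(\lambda)-y(\mu)}{\lambda-\mu}\Big)_{\lambda,\mu}.
\]
Thus $\|\cL^{-1}\|\le n^{C''}\|\mathbf H^{-1}\|$.

\begin{lemma}\label{lem:local}
Consider two circle or line models, with sizes and nodes bounded by $n^C$, coupled in any way. Suppose that their nodes and values agree in $r_1\le|w|\le r_2$. Here $r_1=0$ or $r_1\ge1$, and $r_2\le m/2$ for a circle model of size $m$. Let $I$ be an interval in $r_1n^\eta\le|w|\le r_2n^{-\eta}$. Then their values of $W(I)$ differ by $O_\eta(1)$ with high probability.

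Moreover, $|W_n(I)|\le CT^2$ for all intervals $I\subset\R$, with high probability.
\end{lemma}

\begin{proof}
Let $\tilde q=Q_{m-1}/h_{m-1}$ and $\tilde p=\Pi R_{m-1}/h_{m-1}$. Then $\tilde pq-p\tilde q=\Pi$.

Some real monic polynomial of degree $m$ has norm at most $n^C$: take $z^m$ on the circle, and the real part of $\Pi_1$ on the line. Also, the coefficient of $z^{m-1}$ in a polynomial $P$ of degree less than $m$ has square $\sum_\om\om P^2/\Pi'$. So Lemma \ref{lem:wegner} bounds the norms of $q$ and $\tilde q$ by $n^C$ with high probability, and then those of $p$ and $\tilde p$.

Expand $P^2/\Pi$ in partial fractions for each of these four polynomials. This gives $|P|^2\le n^C|\Pi|$ at distance at least $n^{-C}$ from the nodes. Together with $\tilde pq-p\tilde q=\Pi$, it gives $|p|^2+|q|^2\ge n^{-C}\Pi$ on $\R$.

Mark the second model by stars. The function $F=(pq_*-p_*q)^2/(\Pi\Pi_*)$ of $w$ has no poles at the common nodes. Apply Lemma \ref{lem:wind} to it, with boundary circles passing between nodes.

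For the last claim, cover $[-1,1]$ by $O(T)$ discs centred on it whose doubles lie in $|z|\le1+C/n$. At each centre, one of $|p|,|q|$ is at least $n^{-C}$. That polynomial has $O(T)$ zeros in the disc, so $(p,q)$ makes $O(T)$ turns there. The rest of $\R$ is handled by the symmetry $z\mapsto1/z$.
\end{proof}

We use the hyperbolic metric $|dz|/(1-|z|^2)$. For an interval $J\subset[-1,1]$, let $|J|$ be the hyperbolic length of $J\cap[-1+\frac1n,1-\frac1n]$, and let $J^{-1}=\{1/x:x\in J\}$. For $0<u<v<1$, let $I_{u,v}$ be the set of real $w$ with $n^u<|w|\le n^v$.

\begin{proposition}\label{pro:var}
\begin{enumerate}[(i)]
\item Uniformly in $J$, we have $\|W_n(J\cup J^{-1})\|_4\le C|J|^{1/2}+o(\sqrt T)$.
\item For fixed $0<u<v<1$, we have $\E\,W_n(I_{u,v})^2=(v-u)T/\pi^2+o(T)$.
\end{enumerate}
\end{proposition}

The proof, in Section \ref{sec:var}, uses only the present section.

\section{Some stability estimates}\label{sec:stab}

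Fix $0<u<v<1$ and $0<\eta<\min(u,1-v)/3$. Let $N_1\sim n^{u-\eta}$ and $N_2\sim n^{v+\eta}$ be even integers. For a sequence $y=(y_k)_{k\ge0}$, let $\cW(y)$ be the value of $W(I_{u,v})$ in the line model with indices $N_1\le k<N_2$.

The function $\cW$ is odd in $y$. By Lemma \ref{lem:local}, it equals $W_m(I_{u,v})+O(1)$ with high probability, for any circle model of size $n/2\le m\le n^C$ that has these values.

\begin{proposition}\label{pro:stab}
Let $y$ be standard. Then $\cW(\tilde y)\approx\cW(y)$ in each of the following cases.
\begin{enumerate}[(i)]
\item $\tilde y_k=y_{k+M}$, where $0\le M\le2n^{u-2\eta}$.
\item $\tilde y$ is standard and $\tilde y_k-y_k=e(k+\frac12)$ for $N_1\le k<N_2$. Here $e$ is a random function, possibly dependent on $y$, which is holomorphic on the discs $|s-s_0|\le s_0/2$, $s_0\in[N_1,N_2]$, and satisfies $\E|e(s)|^2\le Cn^{-\eta}/|s|$ there.
\item $\tilde y=y\cos s+G\sin s$, where $G$ is standard and independent of $y$, and $s^2\le n^{-v-2\eta}$.
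\end{enumerate}
\end{proposition}

We call an error $e$ as in (ii) \emph{admissible}.

\begin{proof}
Under a continuous change of nodes and data, the Cauchy index can change only if $\tau_m=0$ or $q(a)=0$ at an endpoint $a$ of $I_{u,v}$. By Result \ref{res:CU}, this requires one of the five matrices
\begin{equation}\label{eq:five}
\cL[y],\qquad \cL[y]+\Big(\frac{y(\mu)}{\lambda-a}\Big)_{\lambda,\mu}=\operatorname{diag}(\lambda-a)^{-1}\cL[(\om-a)y]
\end{equation}
to be singular. By Lemma \ref{lem:wegner}, their inverses have norms at most $n^C$ with high probability.

Call a matrix \emph{thin} if its $k$-th singular value is at most $n^Ce^{-k/T^C}$ for all $k$. A Cauchy matrix $(1/(\lambda-\mu))$ between two disjoint intervals of nodes is thin. To see this, divide one interval dyadically by distance from the other, and expand in a geometric series on each of the $O(T)$ pieces.

Suppose that $\|B^{-1}\|\le n^C$, and that $E(s)$ is holomorphic and thin for $|s|\le2$, with $E(0)=0$. Then $\log|\det(1+B^{-1}E(s))|\le T^{C'}$. By Jensen's formula,
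\begin{equation}\label{eq:thin}
\det(B+E(s))\text{ has }O(T^{C'})\text{ zeros in }|s|\le1 .
\end{equation}

(i) Keep the values fixed and move the nodes to $\pm i(k+\frac12-\sigma)$. The upper--upper and lower--lower blocks of $\cL$ do not change. The other two blocks and the rank-one terms in \eqref{eq:five} are holomorphic and thin for $|\sigma|\le N_1/2$. By \eqref{eq:thin}, with high probability $W(I_{u,v})$ changes at most $T^C$ times for $0\le\sigma\le N_1/4$.

At $\sigma=jM$, Lemma \ref{lem:local} shows that this count equals $X_j+O(1)$, where $X_j=\cW((y_{k+jM})_k)$. The sequence $(X_j)$ is stationary. Hence
\[
\P(|X_1-X_0|>C)\le T^CM/N_1+o(1)\to0 .
\]

(ii) Divide $[N_1,N_2)$ into $O(T)$ intervals, each contained in some $[s_0,9s_0/8]$. Let $\mathcal E$ be the space of sequences that are polynomials of degree at most $C_1T$ on each interval. It has dimension $O(T^2)$. Given $K$, take $C_1$ large. With probability tending to one, Taylor expansion gives $e=e_1+e_2$, where
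\[
e_1\in\mathcal E,\qquad \|e_1\|_{\ell^2}\le n^{-\eta/3},\qquad \|e_2\|_{\ell^2}\le n^{-K}.
\]

For a unit vector $\psi\in\mathcal E$ the matrix $\cL[\psi]$ is thin. Indeed, its diagonal blocks have rank $O(T)$, and its other blocks are built from Cauchy matrices. So the line $y+s\psi$, $|s|\le1$, meets at most $T^C$ singularities of \eqref{eq:five}, with high probability.

Let $P_h$ be the probability of a singularity for $s\in[0,h]$. By the Cameron--Martin formula and the Cauchy--Schwarz inequality, the corresponding probability for any subinterval of $[0,1]$ of length $h$ is at least $cP_h^2$. Summing over $\lfloor1/h\rfloor$ subintervals gives $P_h\le T^Ch^{1/2}$ for $1/n\le h\le1$.

Let $\gamma$ be an independent isotropic Gaussian vector in $\mathcal E$ whose coordinates have standard deviation $n^{-\eta/4}$. Add its coordinates to $y$ one at a time. Each partial sum is within total variation distance $T^Cn^{-\eta/4}$ of $y$. Therefore $\cW(y+\gamma)=\cW(y)$ with probability tending to one. For large $K$, the bound on the inverses also shows that $\cW$ is then constant within distance $n^{-K}$ of $y+\gamma$.

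The same holds for $\tilde y$ and a copy $\tilde\gamma$ of $\gamma$. Given $(y,\tilde y,e)$, we may couple these so that $\gamma=\tilde\gamma+e_1$ with probability tending to one. On this event $\tilde y+\tilde\gamma=y+\gamma+e_2$, and (ii) follows.

(iii) Let $D(s)$ be the determinant of one of the matrices \eqref{eq:five} for the data $y\cos s+G\sin s$. It is a trigonometric polynomial whose law is invariant under real translations. Put $k(x)=\E\log|D(ix)|$, and let $Z$ count its zeros in $[0,2\pi)$. Jensen's formula gives
\[
x\,\E Z\le k(x)+k(-x)-2k(0)\qquad(0<x<1).
\]

The matrix is $\operatorname{diag}(B_+,B_-)$ plus a matrix which is thin up to a factor $\max(|y|+|G|)$. Here $B_\pm$ are the Loewner matrices of the upper and lower nodes. At $s=\pm ix$, each of $B_\pm$ has the law of $\sqrt{\cosh2x}$ times its value at $s=0$.

We estimate the determinant as before \eqref{eq:thin} and integrate using the tail bound of Lemma \ref{lem:wegner}. Applied to $B_\pm^{-1}$, this gives
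\[
k(\pm x)\le2\E\log|\det B_+(0)|+CN_2x^2+T^C .
\]
Applied to the inverse of the whole matrix at $s=0$, it gives
\[
k(0)\ge2\E\log|\det B_+(0)|-T^C .
\]
Taking $x=N_2^{-1/2}$, we get $\E Z\le T^CN_2^{1/2}$. By stationarity, the probability of a zero between $0$ and $s$ is at most $|s|T^CN_2^{1/2}\to0$.
\end{proof}

We realize $H_m(t)$ as a circle model by taking $L(\om^j)$ to be a positive multiple of $x_{m-1-j}(t)$, for $0\le j<2m$. Its data are
\begin{equation}\label{eq:data}
y^{[m]}_k(t)=\frac{i(-1)^k}{\sqrt{2mt}}\sum_{j=-m}^{m-1}x_j(t)\,e^{i\pi(k+1/2)j/m}.
\end{equation}

\begin{lemma}\label{lem:size}
Let $n/2\le m\le m+d\le n^C$ with $d\le Cmn^{-v-\eta}$. For the data \eqref{eq:data} at a common time, $W_m(I_{u,v})\approx W_{m+d}(I_{u,v})$.
\end{lemma}

\begin{proof}
Assume $d\ge1$, and use the nodes and data $y$ of the larger model, whose functions we call $Q,R$. The moments of the smaller model are those of the standard data $\om^dy$, taken with degree $m$. Call its functions $Q_*,R_*$. Then
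\[
D=z^dRQ_*-R_*Q
\]
has no poles at the nodes, and is a polynomial of degree less than $d$.

With high probability, Lemma \ref{lem:wegner} bounds all four functions by $n^C$ for $|z|\le1$, at distance at least $n^{-C}$ from the nodes. It also bounds their predecessors of one degree less, and the reciprocal norming constants. By $Q_jR_{j-1}-Q_{j-1}R_j=h_{j-1}$, the vectors $(z^dR,Q)$ and $(R_*,Q_*)$ have norms at least $n^{-C}$ on $[1-\frac1{2d},1]$. Since $\deg D<d$, we also have $|D|\le n^C$ on $|z-1|\le\frac1{2d}$.

Lemma \ref{lem:wind} now compares the parts of the two counts that lie in $z<1$. Reversing the input sequence inverts the poles and treats the parts in $z>1$. The two $w$-coordinates displace the endpoints by bounded hyperbolic distances, which is harmless by Proposition \ref{pro:var}(i).
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\subsection{Passage to white noise}
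Let $B_t(dx)$ be white noise in $x$ that is a Brownian motion in $t$. For $\rho>0$ define the standard sequence
\[
y_k^\rho(t)=\frac{i(-1)^k}{\sqrt{2\rho t}}\int_{-\rho}^{\rho}e^{i\pi(k+1/2)x/\rho}\,B_t(dx).
\]
The joint law of these sequences is unchanged if all the $\rho$ are multiplied by a constant. Write $s=k+\frac12$ and $s'=k'+\frac12$. For $\rho\le1$, expansion in the Fourier basis of $[-1,1]$ gives
\begin{equation}\label{eq:kernel}
y_k^\rho=\sum_{k'\in\mathbb Z}\frac{\nu(k')}{s-\rho s'}\,y^1_{k'},\qquad \nu(k')=\frac{\sqrt\rho}{\pi}(-1)^{k'}\cos(\pi\rho s').
\end{equation}
A term with zero denominator is understood as its limit in $\rho$.

Now let $n/2\le m\le m'\le2m$ and $\rho=m/m'$. The data $y^{[m]}$ are expressed through $y^{[m']}$ by the same formula, with $|s'|<m'$ and with $(s-\rho s')^{-1}$ replaced by
\[
\frac{\pi}{2m}\,\frac{e^{-i\varphi/2}}{\sin(\varphi/2)},\qquad\varphi=\frac{\pi(s-\rho s')}{m}.
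\]
Couple the processes so that $y^1_{k'}=y^{[m']}_{k'}$ for $|s'|<m'/2$, and take the other $y^1_{k'}$ independent of the input.

For complex $|s|\le m/10$, the two kernels differ by a holomorphic $O(1/m)$ when $|s'|<m'/2$. Otherwise each of them is $O(1/|s'|)$. So $y^{[m]}-y^\rho$ is an admissible error, with variance $O(1/m)$. For $m'\le n^C$, Lemma \ref{lem:local} and Proposition \ref{pro:stab}(ii) give
\begin{equation}\label{eq:cont}
W_m(I_{u,v})\approx\cW(y^{m/m'}).
\end{equation}

Combining \eqref{eq:cont} with Lemma \ref{lem:size}, we obtain
\begin{equation}\label{eq:close}
\cW(y^\rho(t))\approx\cW(y^{\rho'}(t))\quad\text{if }|\rho/\rho'-1|\le Cn^{-v-\eta},
\end{equation}
whenever $\rho/\rho'$ is a ratio of integers bounded by $n^C$.

By Proposition \ref{pro:var}(i), all the variables $\cW/\sqrt T$ are bounded in $L^4$. So each relation $\approx$ between them also holds in $L^2$.

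\subsection{Covariance of one block}
Put $\rho_i=n_i/\max_jn_j$ and $\cW_i=\cW(y^{\rho_i}(t_i))$. Let
\[
V=(v-u)/\pi^2,\qquad c_{ij}=T^{-1}\E[\cW_i\cW_j].
\]

\begin{lemma}\label{lem:cov}
Suppose that $v-u+4\eta<\varepsilon$.
\begin{enumerate}[(i)]
\item If $v+4\eta<\min(a_{ij},b_{ij})$, then $c_{ij}\to V$.
\item If $v+4\eta<a_{ij}$, then $-o(1)\le c_{ij}\le V+o(1)$.
\item If $u-4\eta>a_{ij}$, then $c_{ij}\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Proposition \ref{pro:var}(ii), $c_{ii}\to V$. In cases (i) and (ii), relation \eqref{eq:close} allows us to take $\rho_i=\rho_j$. The two sequences then have correlation $\cos s>0$, where $s^2\le C|t_i-t_j|$. Part (i) follows from Proposition \ref{pro:stab}(iii). Part (ii) follows because the Ornstein--Uhlenbeck operator is a positive semidefinite contraction.

For (iii), suppose that $n_i<n_j$, and put $\beta=n_j/n_i-1=n^{-a_{ij}+o(1)}$. Choose an integer $M\in[n^{u-2\eta},n^{u-2\eta}+3/\beta]$ such that $M\beta$ is within $\beta$ of an odd integer. Call this odd integer $M'-M$. Then $M'\le2n^{u-2\eta}$. Since $a_{ij}\ge\varepsilon$, we also have
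\[
|M'/M-n_j/n_i|\le\beta/M\le n^{-v-\eta}.
\]
By scaling and \eqref{eq:close}, we may therefore assume that $\rho_j=1$ and $\rho_i=\rho=M/M'$.

Define $\tilde y^1_k(t)=y^1_{k+M'}(t)$ for $k\ge0$, and extend it to negative $k$ by conjugation. Define $\tilde y^\rho$ from $\tilde y^1$ by \eqref{eq:kernel}. The pair of processes $(\tilde y^\rho,\tilde y^1)$ has exactly the law of $(y^\rho,y^1)$.

Since $\rho M'=M$ and $M'-M$ is odd, we have
\[
\nu(k'\pm M')=-\nu(k').
\]
Changing the summation index in \eqref{eq:kernel} therefore gives
\begin{align*}
\tilde y^\rho_k+y^\rho_{k+M}
={}&\sum_{|s'|<M'}\frac{\nu(k')y^1_{k'}}{s+M-\rho s'}\\
&+\sum_{s'<-M'}\nu(k')y^1_{k'}\Big(\frac1{s+M-\rho s'}-\frac1{s-M-\rho s'}\Big).
\end{align*}
The right side is holomorphic in $s$ on the discs of Proposition \ref{pro:stab}(ii), and has variance $O(M/|s|^2)$. It is thus admissible. Parts (i) and (ii) of that proposition, and the oddness of $\cW$, give
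\[
\cW(\tilde y^1(t_j))\approx\cW(y^1(t_j)),\qquad \cW(\tilde y^\rho(t_i))\approx-\cW(y^\rho(t_i)).
\]
Hence $c_{ij}=-c_{ij}+o(1)$.
\end{proof}

\subsection{Summation over blocks}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The fourth moment bound is Proposition \ref{pro:var}(i). Put $x_j^*=(-1)^jx_j$. Changing $z$ into $-z$ shows that
\begin{equation}\label{eq:two}
S_m=W_m((0,\infty))[x]+(-1)^{m-1}W_m((0,\infty))[x^*].
\end{equation}
We apply the coupling leading to \eqref{eq:cont} to both $x$ and $x^*$, with $m'=\max_jn_j$. The two couplings use disjoint sets of nodes. So the two white noises may be taken independent.

Fix an integer $K>2/\varepsilon$ and a small $\eta$. Consider the blocks
\[
(u,v)=\Big(\frac{l-1}K+4\eta,\ \frac lK-4\eta\Big),\qquad1\le l\le K .
\]
By Proposition \ref{pro:var}(i), the poles outside these blocks contribute at most $(CK\sqrt\eta+o(1))\sqrt T$ in $L^4$ to \eqref{eq:two}. By \eqref{eq:cont}, each block may be replaced by its vector $(\cW_i)_{i\le r}$.

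For each block, keep $y^1_{k'}$ for $n^{u-3\eta}\le|s'|\le n^{v+3\eta}$, and replace the other coordinates by independent copies reserved for that block. By \eqref{eq:kernel}, this changes each $y^{\rho_i}$ by a holomorphic error of variance
\[
O\big(n^{u-3\eta}|s|^{-2}+n^{-v-3\eta}\big),
\]
which is admissible. The retained index sets are disjoint.

So, up to the above errors and $o(\sqrt T)$ in $L^2$, the vector of signatures is a sum of $2K$ independent symmetric vectors. Each has fourth moments $O(T^2/K^2)$. After division by $\sqrt T$, the characteristic function of this sum is within $O(1/K)$ of that of the centred Gaussian vector with the same covariance.

For each pair $(i,j)$, Lemma \ref{lem:cov} covers all but a bounded number of blocks. The remaining blocks contribute $O(1/K)$. The two terms of \eqref{eq:two} supply the factor $1+(-1)^{n_i-n_j}$. Let $n\to\infty$, then $\eta\to0$, and then $K\to\infty$. This proves the theorem.
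\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The numerator in (i) equals $(S_{n+2d}(1)-S_n(1))/2$. Apply Theorem \ref{thm:main} with $a_{12}=1-\beta$, along each parity of $n$.

For (ii), let $F$ be bounded and continuous. Divide $[\varepsilon n,n]$ into intervals of length about $n^{1-\varepsilon}$. In each interval, all but a fraction $o(1)$ of the pairs are at distance at least $n^{1-2\varepsilon}$. Along any sequence of such pairs, every limit is Gaussian with correlation in $[0,2\varepsilon]$. So the average of $F(S_k(1)/\sqrt T)$ over the interval has variance at most $2\varepsilon\|F\|_\infty^2+o(1)$, uniformly in the interval. Its mean tends to the Gaussian mean. Now let $\varepsilon\to0$.
\end{proof}

\section{Proof of Proposition \ref{pro:var}}\label{sec:var}

We first give the input a random spectral density. The zeros and poles of the interpolant then form an almost exact Coulomb gas near the real axis. We compute the density of its real points, and finally remove the randomization.

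\subsection{A randomized model}
Put
\[
\ell=T^{1/10},\quad\Lambda=e^{\ell^2},\quad A=T^{100},\quad\epsilon=T^{-90},\quad I_*=[-1+\Lambda^2/n,\,1-\Lambda^2/n],
\]
and $\delta_z=|1-|z||$. Let $\cR(d)$ be the hyperbolic $d$-neighbourhood of $I_*$, and let $\cR=\cR(3\ell)$.

Cover $\cR$ with bounded overlap by discs $D(c,r_c/2)$, where $c\in\cR$ and $r_c=\delta_c/10$. There are $\Lambda^{o(1)}$ of them. Let $\mathcal S$ be the union of the discs $D(c,3r_c)$ and their conjugates. Define
\[
g(z)=\sum_c\sum_{k\ge1}\Big[\gamma_{c,k}\Big(\frac{r_cz}{1-cz}\Big)^k+\bar\gamma_{c,k}\Big(\frac{r_cz}{1-\bar cz}\Big)^k\Big],
\]
where the $\gamma_{c,k}$ are independent complex variables with density proportional to $e^{-|\gamma|/A}$.

Call $g$ \emph{good} if $|\gamma_{c,k}|\le AT^2k$ for all $c,k$. This fails with probability at most $e^{-T^2/2}$. A good $g$ is holomorphic, and at most $T^C$ in modulus, wherever $1/z$ avoids the discs of radii $2r_c$. To see this, sum over the $O(T)$ dyadic values of $\delta_c$. In particular the bound holds for $|z|\le1+4\Lambda/n$.

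The \emph{randomized model} has $N=8n$, $\Pi=z^N+1$ and $y=e^g\xi$, with $\xi$ standard. Its degree $m$ is independent of $(g,\xi)$ and has law $\varpi$. We use two choices: the \emph{fixed} degree $m=n$, and the \emph{spread} degree $\varpi(m)\propto e^{-|m-n|/A}$ for $0\le m<N$.

For $a\in D(c,r_c/2)$ we have
\[
\log(1-az)-\log(1-cz)=-\sum_{k\ge1}\frac1k\Big(\frac{(a-c)z}{1-cz}\Big)^k.
\]
Joining $0$ to $a\in\cR$ through $O(T)$ discs, we see that $\log(1-az)$ has an expansion with coefficients of $\ell^1$ norm $O(T)$. Since $|\om-a|=|1-\bar a\om|$ and the phases of $\xi$ are uniform, we obtain the following property.

\begin{enumerate}[(Q)]
\item Let $a_1,\dots,a_k\in\cR$ be closed under conjugation. Adding $\pm\sum_i\log(1-a_iz)$ to $g$, and multiplying $y$ by $\prod_i(\om-a_i)^{\pm1}$, changes the law of $(g,y)$ by a density between $e^{-k\epsilon}$ and $e^{k\epsilon}$.
\end{enumerate}

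In the same way, multiplying $y$ by $e^\theta$ changes its law by a density $e^{O(\epsilon)}$ if $\theta$ is a bounded combination, real on $\R$, of
\begin{equation}\label{eq:theta}
\Big(\frac{\delta_z}{z-\om}\Big)^i,\qquad\Big(\frac{\delta_z}{\bar z-\om}\Big)^i\qquad(i=1,2,\ z\in\cR).
\end{equation}
Shifting the spread degree by one costs $O(\epsilon)$ in total variation.

\begin{lemma}\label{lem:crude}
Let $z\in\cR$ with $|\im z|\ge n^{-C}$. With high probability, $\log|f(z)e^{-g(z)}|$ and
\[
\mathfrak a=\log\Big|\frac{\tau_m[(\om-z)(\om-\bar z)y]}{\tau_{m+1}[y]}\Big|+\re g(z)
\]
are $O(T)$. The same holds after a bounded number of the changes above.
\end{lemma}

\begin{proof}
Fix a good $g$ and a degree $n/2\le m\le2n$. Let $P_\pm$ be the Taylor polynomials of $e^{\pm g/2}$ of degree $\lfloor n/4\rfloor$. Then $P_\pm e^{\mp g/2}=1+o(1)$ on the closed unit disc.

In Lemma \ref{lem:wegner}, the monic polynomial $z^mP_-(1/z)$ has bounded norm. So $\|Q_m\|$ and $|h_m|$ are at most $n^C$ with high probability. Multiplication by $P_+(z)$, or by $P_+(1/z)$, makes this norm comparable to the $\ell^2$ norm of the coefficients. It follows that $|Q_me^{g/2}|\le n^C$ in the disc. It also follows that the leading coefficient is a bounded functional, so $|h_m|^{-1}\le n^C$. Orthogonality gives
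\[
R_m(z)P_-(z)=L\big(Q_mP_-/(z-\om)\big),
\]
and hence $|R_m(z)e^{-g(z)/2}|\le n^C$. The same bounds hold at neighbouring degrees.

By Result \ref{res:CU}, the ratio in $\mathfrak a$ is $\pm K^+(z,\bar z)$, so $\mathfrak a\le CT$. Its reciprocal is $\pm K^-(z,\bar z)$ for the data $(\om-z)(\om-\bar z)y$, so $\mathfrak a\ge-CT$. In this way both $|K^\pm(z,\bar z)e^{\pm g(z)}|$ are at least $n^{-C}$. Together with the upper bounds, this gives polynomial lower bounds for $|Q_me^{g/2}|$ and $|R_me^{-g/2}|$ at $z$. Finally, $\Pi(z)=1+o(1)$.
\end{proof}

\subsection{The Coulomb gas}
Write $p=\varkappa P$ with $P$ monic, and let $\Phi=Pq$. We colour each root of $\Phi$ as a zero or a pole of $f$.

The map $(p,q)\mapsto y$ has Jacobian proportional to $|\mathrm{Res}(p,q)|\prod_\om|q(\om)|^{-2}$. The map $(P,q)\mapsto\Phi$ has Jacobian $|\mathrm{Res}(P,q)|$. Hence the coloured polynomial has law proportional to
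\begin{equation}\label{eq:gas}
\varpi(m)\,Z(P/q)\prod_\om|\Phi(\om)|^{-1}\,d\Phi,
\end{equation}
where $d\Phi$ is Lebesgue measure on the coefficients, colourings are counted, and
\[
Z(F)=\E_g\int_\R\prod_\om\Big(|\varkappa e^{-g}F|\,e^{-|\varkappa e^{-g}F|^2/2}\Big)(\om)\,\frac{d\varkappa}{|\varkappa|}.
\]
By (Q), and by scaling $\varkappa$, the function $Z$ changes by a factor $e^{O(k\epsilon)}$ when we insert or delete $k$ zeros or poles in $\cR\cup\cR^{-1}$.

Let $\nu_k$ be the measure \eqref{eq:gas}, with the same normalizing constant, on coloured monic polynomials $\Phi_0$ of degree $N-1-k$. Write $\phi=\Phi_0/\Pi$. For the spread degree, consider the factorizations $\Phi=G\Phi_0$ in which $G$ is real, monic, of degree $k$, and has its roots $z_i$ in $\cR$. For each colouring of $G$, their intensity is
\begin{equation}\label{eq:camp}
e^{O(k\epsilon)}\prod_{i\le k}|\phi(z_i)|\,dG\,\nu_k(d\Phi_0).
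\end{equation}
The same relation connects $\nu_1$ with $\nu_2$. For the fixed degree, it holds when all roots of $G$ have one prescribed colour, with the corresponding degree in $\nu_k$.

\begin{lemma}\label{lem:crowd}
For either choice of degree, let $X$ be the number of roots of $\Phi$ in a hyperbolic unit disc centred in $\cR(2\ell)$. Then $\P(X\ge k)\le Ce^{-k/C}$.
\end{lemma}

\begin{proof}
Fix a colour. Let $\mathcal G(D)$ be the set of real monic polynomials of degree $2k$ with all roots in $D\cup\bar D$. Let $M_k(D)$ be the expected number of divisors of $\Phi$ of that colour in $\mathcal G(D)$. We claim that
\begin{equation}\label{eq:iso}
M_k(D)\le e^{-k^2}M_k(D')
\end{equation}
if $D'\subset\cR$ is a hyperbolic unit disc and $D$ is concentric with a sufficiently small absolute radius.

By \eqref{eq:camp}, it suffices to compare the integrals of $\prod|\phi(z_i)|$ over $\mathcal G(D)$ and $\mathcal G(D')$, for fixed $\phi$. Let $\mathfrak m$ be the maximum of this product on $\mathcal G(D)$. Rescale so that $D'$ contains a Euclidean unit disc and $D$ lies in the concentric disc of radius $r$.

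Suppose first that the centre is real. Bounding each coefficient shows that the first integral is at most $C^{k^2}r^{k(2k+1)}\mathfrak m$. In the second, keep only polynomials with $k$ conjugate pairs, for which $dG=2^k|\Delta|\prod dA/k!$. Average the Poisson measures of the $2k$ maximizing roots over radii in $[\frac12,1]$, and fold the result into the upper half-plane. This gives a bounded probability density $\psi$ with $2k\int\psi\log|\phi|\ge\log\mathfrak m$, by subharmonicity. Jensen's inequality for $\psi^{\otimes k}$ bounds the second integral below by $C^{-k^2}\mathfrak m$.

If the centre has height $h\le\sqrt r$, enlarge $D$ to a disc of radius $2\sqrt r$ with real centre. If $h>\sqrt r$, use Poisson measures on circles of radii comparable to $\min(1,h)$ that stay at distance $h/2$ from $\R$. The interaction with the conjugate roots is then $(C^{\pm1}h)^{k^2}$ in both integrals. Their ratio is at most $(C\sqrt r)^{k(k+1)}$. This proves \eqref{eq:iso}.

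Suppose that the counts in the unit discs of some region have exponential Orlicz norm at most $B$. Then $M_k(D')\le(CB)^{2k}$. Any $2k+1$ roots of one colour in $D\cup\bar D$ supply a divisor counted by $M_k(D)$. So \eqref{eq:iso} improves $B$ to $C\log(2+B)$, after the region is shrunk by a bounded hyperbolic distance. Starting from $B=CN$, we reach an absolute constant in $o(\ell)$ steps.
\end{proof}

From now until Subsection \ref{sub:remove}, the degree is spread. Put
\[
M(a,b)=\int\phi(a)\phi(b)\,d\nu_2 .
\]
By \eqref{eq:camp}, the roots in the upper half-plane have intensity $8e^{O(\epsilon)}(\im z)M(z,\bar z)$. Lemma \ref{lem:crowd} and the subharmonicity of $\log|\phi|$ give
\begin{equation}\label{eq:M}
M(z,\bar z)\le C\delta_z^{-2}(|\im z|+\delta_z)^{-1},\qquad z\in\cR(2\ell).
\end{equation}

\subsection{A boundary condition}
Fix $J=[b_1,b_2]\subset I_*$ with $|J|\le1$. For $b\in J$, let $f_b$ be the interpolant of degree $m$ for the data $(\om-b)y$. By Result \ref{res:CU},
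\[
\frac{f_b(z)}{z-b}=\Pi(z)\,\frac{\bR(z)\wedge\bQ(b)}{\bQ(z)\wedge\bQ(b)}.
\]
For $\im z>0$, let $\Xi(z)$ be the increment of the argument of this ratio as $b$ runs through $J$. Put $\kappa(z)=2\im z/(1-|z|^2)$.

\begin{lemma}\label{lem:bdry}
We have $\E\,\Xi(z)^2\le C$. Moreover, $\E\,\Xi(z)\to0$ uniformly in $J$ and in $z\in\cR(2\ell)$ with $\kappa(z)\asymp e^\ell$.
\end{lemma}

\begin{proof}
The numerator and the denominator are real-linear images of the real vector $\bQ(b)$. So each has an argument increment of at most $\pi(1+X)$, where $X$ counts the zeros of $Q_m$ in $J$. Lemma \ref{lem:crowd} gives the first claim.

For integers $j$, let \emph{state $j$} have data $((\om-z)(\om-\bar z))^jy$ and degree $m-j$. For bounded $j$, its law is within $O(\epsilon)$ of that of state $0$. Let $\tau^{(j)}$ be its determinant of size $m+1-j$. Put $s=2\im z$ and
\[
X_j=\log\big(s^2|\tau^{(j+1)}\tau^{(j-1)}|/(\tau^{(j)})^2\big).
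\]
In state $0$, write $\bQ,\bR$ for the values at $z$. Then $e^{X_0}=|c|$, where $c=(\bQ\wedge\bar\bQ)(\bR\wedge\bar\bR)$. The Pl\"ucker relation gives $|\bR\wedge\bar\bQ|^2=1-c$.

\smallskip\noindent\textbf{Step 1: large $X_j$ forces small $\Xi_j$.}
We have $\bR=\lambda\bQ+\mu\bar\bQ$ with $|\mu/\lambda|=(1-c)^{-1/2}$. For real vectors $U$, the ratio $(\bR\wedge U)/(\bQ\wedge U)$ therefore lies on the circle with centre $\lambda$ and radius $|\mu|$. It follows that
\begin{equation}\label{eq:small}
|\Xi_j|\le Ce^{-X_j/2}\quad\text{if }X_j\ge1 .
\end{equation}

Let $\vartheta_j$ be the increment of $\arg(\bQ(z)\wedge\bQ(b))-\frac12\arg(z-b)$ in state $j$. By Result \ref{res:CU}, the function $\bR(z)\wedge\bQ(b)$ in state $j$ is a constant multiple of $(\bQ(\bar z)\wedge\bQ(b))/(\bar z-b)$ in state $j-1$. Hence
\begin{equation}\label{eq:pair}
\Xi_j=-\vartheta_j-\vartheta_{j-1},\qquad\E\vartheta_j^2\le C.
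\end{equation}

\smallskip\noindent\textbf{Step 2: an upper bound.}
We show that, with probability $1-O(T^{-2})$,
\begin{equation}\label{eq:upper}
X_{-1}+2X_0+X_1\le4\log\kappa+C\log T .
\end{equation}

Let $\theta$ be a combination of \eqref{eq:theta} as above, and let $F(x)=\tau_{m+1}[e^{x\theta}y]/\tau_{m+1}[y]$. The map taking a polynomial $P$ to the polynomial part of $e^{x\theta}P$ has determinant one. Its inverse is the same map for $-x$. The remainder consists of the principal parts at $z$ and $\bar z$, whose Laurent series converge geometrically on the unit circle.

By Lemma \ref{lem:wegner}, with high probability $F(x)=\det(1+E(x))$ for $|x|\le4$, where the $k$-th singular value of $E(x)$ is at most $e^{T^C-k/C}$. Thus $\log|F|\le T^{C'}$ there. Factoring out the zeros of $F$ gives
\[
\int_0^1|(\log F)''|^{1/3}\,dx\le T^{C''}.
\]
The laws of $e^{x\theta}y$ are comparable. So $|(\log F)''(0)|\le T^C$ with probability $1-O(T^{-2})$, for a larger $C$.

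Polarize this estimate in $\theta$ and use \eqref{eq:toda}. Put $\alpha=\bQ\wedge\bQ'$, $\beta=\bR\wedge\bR'$ and $c(a,b)=(a-b)^2K^+K^-(a,b)$. We obtain
\[
s^2|\alpha\beta|+|c|+s^2|\partial_a\partial_bc(z,\bar z)|\le T^C\kappa^2 .
\]
Since $(\bQ\otimes\bR)'=\alpha\,\bR\otimes\bR-\beta\,\bQ\otimes\bQ$, we have
\[
\partial_a\partial_bc(z,\bar z)=-|\alpha|^2|\bR\wedge\bar\bR|^2-|\beta|^2|\bQ\wedge\bar\bQ|^2-2\re\big(\alpha\bar\beta(\bR\wedge\bar\bQ)^2\big).
\]
The first two terms have the same sign, so each is $O(T^C\kappa^4/s^2)$. Result \ref{res:CU} with $k=2$ now gives
\begin{align*}
e^{X_{-1}+2X_0+X_1}&=\frac{s^8|\tau^{(2)}\tau^{(-2)}|}{(\tau^{(0)})^2}\\
&\le\big(s^2|\alpha|^2+|\bQ\wedge\bar\bQ|^2\big)\big(s^2|\beta|^2+|\bR\wedge\bar\bR|^2\big)\le T^C\kappa^4,
\end{align*}
which is \eqref{eq:upper}.

\smallskip\noindent\textbf{Step 3: the bound is attained.}
Let $\mathfrak a_j$ be the variable of Lemma \ref{lem:crude} in state $j$, with $g$ changed as in (Q). Passing to the next state adds $\log(|1-z^2|(1-|z|^2))$ to $\re g(z)$, and $|1-z^2|=(1+o(1))s$. Hence
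\[
Y_j:=X_j-\log\kappa=\mathfrak a_j-\mathfrak a_{j-1}+o(1).
\]
Truncate the $\mathfrak a_j$ at $\pm CT$, which changes them with probability $O(1/n)$. Their means then differ by $O(\epsilon T)$. So, after truncation, $Y_{j-1}+2Y_j+Y_{j+1}$ has mean $o(1)$. By \eqref{eq:upper}, its positive part has mean $O(\log T)$. It is therefore $o(\ell)$ in probability.

Fix $k$. With probability tending to one, the sequence $(-1)^jY_j$, $0\le j\le k$, is within $o(\ell)$ of an affine function of $j$. An affine function changes sign at most once. So $[0,k]$ splits into two intervals, with $X_j\ge\ell/2$ for all even $j$ in one and for all odd $j$ in the other.

By \eqref{eq:small} and \eqref{eq:pair}, all but a bounded number of the $\vartheta_j$ then cancel in consecutive pairs, up to $o(1)$. Thus
\[
|\Xi_1+\dots+\Xi_k|\le C\max_{j\le k}|\vartheta_j|+o(1).
\]
Taking expectations and using the $L^2$ bounds gives $k|\E\,\Xi|\le C\sqrt k+o(1)$. Since $k$ is arbitrary, the lemma follows.
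\end{proof}

\subsection{The density of real roots}\label{sub:flux}

\begin{lemma}\label{lem:density}
Uniformly over intervals $J\subset I_*$, the expected number of roots of $\Phi$ in $J$ is $\frac4{\pi^2}|J|+o(T)$.
\end{lemma}

\begin{proof}
It suffices to treat $J=[b_1,b_2]$ of small fixed length $h$, and to obtain $4h/\pi^2+O(h^2)+o(1)$ uniformly.

\smallskip\noindent\textbf{Step 1: the current of roots.}
Let $z_k(b)$ be the roots for $f_b$, with $\sigma_k=1$ for zeros and $\sigma_k=-1$ for poles. Write $\hat\Phi=\Phi_b/\Pi$ and $\phi_k=\hat\Phi/(z-z_k)$. The polynomial $q_b^2\,\partial_bf_b$ has degree less than $N$, so it is determined by its values at the nodes. This gives
\[
\partial_b\log f_b(z)=\frac{\hat\Phi(b)/\hat\Phi(z)-1}{z-b},\qquad\text{and hence}\qquad\sigma_k\dot z_k=\frac{\phi_k(b)}{\phi_k(z_k)}.
\]
Define
\[
V(z)=\int_J\partial_b\log\frac{f_b(z)}{1-bz}\,db,\qquad \mathbf j=\E\int_J\sum_k\sigma_k\dot z_k\,\delta_{\{z_k\}}\,db .
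\]
Then $\E\,\bar\partial V=-\pi\mathbf j$ in the sense of distributions on $\cR$.

By (Q) and \eqref{eq:camp}, the density of $\mathbf j$ in the upper half-plane is
\begin{equation}\label{eq:jc}
\int_J\Big[-4i(b-\bar z)M(b,\bar z)+O\Big(\epsilon|b-z|\sqrt{M(b,b)M(z,\bar z)}\Big)\Big]db .
\end{equation}
On the real axis, $\mathbf j$ has a linear density $j_\R$, and the roots have an intensity $\varrho$. They are given by
\[
j_\R(x)=2\int_J\!\int e^{O(\epsilon)}\phi(b)\sgn\phi(x)\,d\nu_1\,db,\qquad \varrho(b)=2e^{O(\epsilon)}\int|\phi(b)|\,d\nu_1 .
\]

Let $x,b\in J$. The signs of $\phi(x)$ and $\phi(b)$ differ only if $\phi$ has a zero between these points. By \eqref{eq:camp} and \eqref{eq:M}, this event has $|\phi(b)|\nu_1$-measure at most
\[
C\Big|\int_b^x|b-x'|\sqrt{M(b,b)M(x',x')}\,dx'\Big|\le Ch^2/\delta_b .
\]
Therefore
\begin{equation}\label{eq:jr}
j_\R(x)=\int_J\varrho+O(h^3)+o(1),\qquad x\in J.
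\end{equation}

\smallskip\noindent\textbf{Step 2: the real part of $V$.}
Let $\chi$ be supported in $\cR$, with $\int\chi=0$, $\|\chi\|_1\le C\ell$ and $|\chi|\le n^C$. Then $\int\chi\re V=Y_{b_2}-Y_{b_1}$, where
\[
Y_b=\int\chi\log\big|f_be^{-g}/(1-bz)\big| .
\]
Let $Y$ be the same integral for $fe^{-g}$. Lemma \ref{lem:crude} gives $\E|Y|\le CT\ell$. To handle its exceptional events, note that $\log|f|$, after subtraction of a constant, always has $L^2$ norm at most $n^C$ on the disc. By (Q), $\E Y_b=\E Y+O(\epsilon T\ell)$. Hence
\begin{equation}\label{eq:re}
\E\int\chi\re V=o(1).
\end{equation}

\smallskip\noindent\textbf{Step 3: a harmonic function.}
Use the coordinate $\zeta=\sigma+i\alpha$ given by $z=\tanh(\zeta+\operatorname{artanh}b_1)$, with $|\alpha|<\pi/4$. Then $\kappa=\tan2\alpha$. Fix a large $R$, and work in a bounded hyperbolic neighbourhood of the rectangle
\[
|\sigma|\le R,\qquad\tan2|\alpha|\le e^\ell .
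\]

The main term of \eqref{eq:jc} is antiholomorphic, and purely imaginary on $\R$. So there is a harmonic function $v_0$, \emph{even} in $\alpha$, such that
\begin{equation}\label{eq:dbar}
2\,\E\,\bar\partial_\zeta\big(V-i\sgn(\alpha)v_0\big)=-2(\pi j_\R-v_0)\,\delta_{\{\alpha=0\}}+O\Big(\frac{\epsilon e^R}{\cos2\alpha}\Big).
\end{equation}
The bound on the error comes from \eqref{eq:M}, which also gives $|\nabla v_0|\le Ce^{|\sigma|}/\cos2\alpha$.

Consider smooth probability densities supported in small hyperbolic discs in $\{\alpha\ge\pi/20\}$, with uniformly bounded derivatives on the hyperbolic scale. The difference of two of them is the divergence of a sum of $O(\ell)$ vector fields with the same properties. By \eqref{eq:dbar}, the gradient of $\E\im V-v_0$ is the rotated mean gradient of $\re V$, up to the stated error. So \eqref{eq:re} shows that all these densities give $\E\im V-v_0$ the same average $c_0+o(1)$. Put $v_1=v_0+c_0$.

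Let $\psi(\sigma)$ be a smooth probability density on $[0,h]$. Test the real part of \eqref{eq:dbar} against $\psi(\sigma)$ times an even cutoff in $\alpha$ that falls from $1$ to $0$ on $[\pi/12,\pi/8]$. Since $\im V$ is odd in $\alpha$, we obtain
\begin{equation}\label{eq:axis}
\int\psi\,(\pi j_\R-v_1)\,d\sigma=o(1).
\end{equation}

\smallskip\noindent\textbf{Step 4: its boundary values.}
With $B_b(z)=(z-b)/(1-bz)$ we have
\[
\im V=\Xi+\int_J\partial_b\arg B_b\,db .
\]
We use Lemma \ref{lem:bdry} and the mean value property of $v_1$. On the horizontal sides of the rectangle,
\[
v_1=\int_J|\partial_b\arg B_b|\,db+o(1).
\]
On the vertical sides, $|v_1|\le C$ for $|\alpha|\ge\pi/16$. The gradient bound gives $|v_1|\le Ce^R$ on the rest of these sides. Seen from $J$, they have harmonic measure $O(e^{-2R})$.

On the unit circle, $\partial_b\arg B_b=2\sin(\arg B_b)/(1-b^2)$. The harmonic extension of its absolute value therefore equals $\frac4\pi(1-b^2)^{-1}$ at $z=b$. It follows that, on $J$,
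\[
v_1=4h/\pi+O(h^2)+O(e^{-R})+o(1).
\]
Combine this with \eqref{eq:jr} and \eqref{eq:axis}, and let $R\to\infty$.
\end{proof}

\subsection{Removal of the randomization}\label{sub:remove}

\begin{lemma}\label{lem:remove}
Fix a good $g$, a degree $n/2\le m\le2n$ and an interval $J\subset I_*$. The randomized model given $(g,m)$ can be coupled with the circle model of size $m$ so that their values of $W(J\cup J^{-1})$ differ by $O(1)$, with probability $1-O(\Lambda^{-1/4})$.
\end{lemma}

\begin{proof}
For $0\le s\le1$ put
\[
\Theta_s(z)=z^{2m}e^{s(g(z)-g(1/z))},\qquad\lambda_s=z\Theta_s'/\Theta_s .
\]
Outside $\mathcal S\cup\mathcal S^{-1}$ we have $\lambda_s=2m(1+o(1))$. Take as nodes the $2m$ solutions of $\Theta_s=-1$ on the unit circle. Take degree $m$ and data $y=\sqrt{\lambda_s/2m}\,\xi$, where the standard variables $\xi$ travel with the nodes. At $s=0$ this is the circle model.

\smallskip\noindent\textbf{Step 1: the model at $s=1$.}
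In the annulus $|\log|z||\le\Lambda/n$, the function
\[
E=e^{-g}(1+\Theta_1)=e^{-g(z)}+z^{2m}e^{-g(1/z)}
\]
has the same zeros as $\Pi$. Up to $O(e^{-\Lambda/2})$, the function $\log(\Pi/E)$ agrees on the inner circle with $\log\Pi+g$. The latter is holomorphic inside that circle and vanishes at $0$. The symmetric statement holds on the outer circle. Comparing Laurent coefficients gives $\Pi/E=1+O(e^{-\Lambda/4})$ on the unit circle.

For a real polynomial $P$ of degree less than $2m$, the variance of $L(P)$ is thus proportional, up to a relative error of that size, to
\[
\sum_\om\frac{|Pe^g|^2}{\lambda_1}=\sum_{k\in\mathbb Z}(-1)^k\int|Pe^g|^2\,\Theta_1^k\,\frac{d\theta}{2\pi}.
\]
Here we used Poisson summation. The terms $k=\pm1$ vanish, since $z^{2m}P(z)P(1/z)e^{2g(z)}$ is holomorphic in the disc and zero at $0$. Shifting the contour shows that the terms $|k|\ge2$ are $O(e^{-\Lambda/4})$ relative to the term $k=0$.

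The same computation applies to the $8n$ equally spaced nodes. So, after rescaling, the first $2m$ moments at $s=1$ and in the randomized model are within $O(1/n)$ in total variation.

\smallskip\noindent\textbf{Step 2: the signature does not change.}
We treat the data $y$, and also the data $B_ay$ for an endpoint $a$ of $J$. The signature changes only on the hypersurface $\tau_m=0$. The part of corank at least two has codimension at least two, and is almost surely missed.

Elsewhere on the hypersurface, there are polynomials $p,q$ of degree less than $m$, unique up to a common factor, with $p=yq$ on the nodes. The conormal is $\dot y\mapsto\sum\dot yq^2/\Pi'$. Let $\mu_s$ be the surface measure, multiplied by the density of the data and divided by the length of this conormal. Integrals against $\mu_s$ of expressions homogeneous of degree two in $(p,q)$ are well defined.

Let $\dot y$ be a bounded combination, real on $\R$, of $1/(z-\om)$ and $1/(\bar z-\om)$. We have
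\[
\sum_\om\frac{q(\om)^2}{(z-\om)\Pi'(\om)}=\frac{q(z)^2}{\Pi(z)},
\]
and the corresponding perturbation of the form has rank at most two. So almost every line in this direction meets the hypersurface at most twice. By the area formula, the $\mu_s$-integral of $|\sum\dot yq^2/\Pi'|$ is at most the $L^1$ norm of the directional derivative of the density. That norm is $O(\|\dot y\|_{\ell^2})$.

The same argument applies in the coordinates $1/y$, which exchange $p$ and $q$. It uses only that $1/\xi$ has finite Fisher information. For $z$ near the boundary $\Gamma$ of $\mathcal S\cup\mathcal S^{-1}$, we obtain
\begin{equation}\label{eq:pq}
\int\frac{|p(z)|^2+|q(z)|^2}{|\Pi(z)|}\,d\mu_s\le C\sqrt{m/\delta_z}.
\end{equation}

Along our path, $\dot\om=U(\om)$ and $\dot y=U_1(\om)y$, where
\[
U=-\frac{z(g(z)-g(1/z))}{\lambda_s},\qquad U_1=\frac{\partial_s\lambda_s+U\lambda_s'}{2\lambda_s}.
\]
For the data $B_ay$ we add $UB_a'/B_a$ to $U_1$. These functions are holomorphic outside $\mathcal S\cup\mathcal S^{-1}$. On $\Gamma$ they satisfy $|U|+\delta_z|U_1|\le T^C/m$.

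Since $\sum pq/\Pi'=0$ for any nodes, the normal velocity is
\[
\frac{d}{ds}\sum_\om\frac{(yq-p)q}{\Pi'}=\sum_\om\frac{U_1pq+U(pq'-p'q)}{\Pi'} .
\]
Write the last sum as a contour integral over $\Gamma$. Apply \eqref{eq:pq}, and use Cauchy's estimate for local branches of $p/\sqrt\Pi$ and $q/\sqrt\Pi$. Each of the $\Lambda^{o(1)}$ discs contributes at most $T^C(m\delta_c)^{-1/2}$ to the $\mu_s$-integral of the absolute velocity. By Rice's formula, the expected number of crossings for $0\le s\le1$ is $O(\Lambda^{-1/4})$.

\smallskip\noindent\textbf{Step 3: from signatures to intervals.}
Compare $B_af$ with the interpolant of $B_ay$. Their wedge has degree at most $2m$ and vanishes at the nodes, so it is a constant multiple of $\Pi$. Hence the signature for $B_ay$ is
\[
W(\{B_a>0\})-W(\{B_a<0\})+O(1).
\]
Half the difference of these signatures, for the two endpoints of $J$, is $W(J\cup J^{-1})+O(1)$.
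\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:var}]
First let $J\subset I_*$, and work in the randomized model. Let $X$ be the number of roots of $\Phi$ in $J\cup J^{-1}$. The law of the roots is invariant under $z\mapsto1/z$. Lemma \ref{lem:crowd} therefore gives $\|X\|_k\le C_k(1+|J|)$ for every $k$.

At a real pole, $\sgn c_k=-\sgn(\varkappa\Phi'(z_k))$, and the sign of $\Phi'$ alternates along the real roots. So $W(J\cup J^{-1})$ is, up to sign, the sum of $X$ signs with total $O(1)$, taken over those roots that are coloured as poles.

Condition on $\Phi$ and on the colours of the other roots. By \eqref{eq:gas}, the remaining colouring is uniform up to a factor $e^{O(\epsilon X)}$. For the spread degree, it is uniform over all colourings. For the fixed degree, it is uniform over those with a given number of poles.

In the latter case we use Hoeffding's comparison of sampling with and without replacement \cite[Theorem 4]{Hoe}. In both cases we get $\|W\|_4\le C(1+|J|)^{1/2}$. For the spread degree, Lemma \ref{lem:density} also gives
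\begin{equation}\label{eq:spread}
\E\,W(J\cup J^{-1})^2=\tfrac14\E X+O(1)=\frac2{\pi^2}|J|+o(T).
\end{equation}
Lemma \ref{lem:remove} and the bound $|W_m|\le CT^2$ of Lemma \ref{lem:local} transfer these estimates to the circle models. This proves (i) for $J\subset I_*$.

It remains to treat intervals in $|w|\le\Lambda^2$, and their mirror images near $-1$. Put $m_0=n$ and $m_{k+1}=\lceil\sqrt{m_k}\rceil$, and stop at the first term not exceeding $\Lambda^8$. Couple consecutive circle models so that their data agree for $|w|\le m_{k+1}/2$.

Apply Lemma \ref{lem:local} with $m_k$ in place of $n$. Each of the $O(\log T)$ steps changes the count by $O(1)$, and the last count is $O(\log^2\Lambda)=O(T^{2/5})$. The total probability of failure is $O(1/\Lambda)$. So these intervals contribute $o(\sqrt T)$ in $L^4$, and (i) follows.

For (ii), the set $I_{u,v}$ is $J\cup J^{-1}$ with $|J|=(v-u)T/2+O(1)$. For $n/2\le m\le2n$, changing the size in the $w$-coordinate moves the endpoints of $J$ by bounded hyperbolic distances. By Lemma \ref{lem:local} and part (i),
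\[
\E\,W_m(J\cup J^{-1})^2=\E\,W_n(I_{u,v})^2+o(T)
\]
uniformly in such $m$. Average over the spread degree and use \eqref{eq:spread}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AA} A. C. Antoulas and B. D. O. Anderson, \emph{On the scalar rational interpolation problem}, IMA J. Math. Control Inform. \textbf{3} (1986), 61--88.

\bibitem{BDS} J. Baik, P. Deift and E. Strahov, \emph{Products and ratios of characteristic polynomials of random Hermitian matrices}, J. Math. Phys. \textbf{44} (2003), 3657--3670.

\bibitem{Bar} P. Barone, \emph{On the universality of the distribution of the generalized eigenvalues of a pencil of Hankel random matrices}, arXiv:1209.6543.

\bibitem{BT} B. Beckermann and A. Townsend, \emph{On the singular values of matrices with displacement structure}, SIAM J. Matrix Anal. Appl. \textbf{38} (2017), 1227--1248.

\bibitem{Bor} A. Borodin, \emph{CLT for spectra of submatrices of Wigner random matrices, II: Stochastic evolution}, MSRI Publ. \textbf{65} (2014), 57--69.

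\bibitem{BDJ} W. Bryc, A. Dembo and T. Jiang, \emph{Spectral measure of large random Hankel, Markov and Toeplitz matrices}, Ann. Probab. \textbf{34} (2006), 1--38.

\bibitem{CGG} A. Cavagna, J. P. Garrahan and I. Giardina, \emph{Index distribution of random matrices with an application to disordered systems}, Phys. Rev. B \textbf{61} (2000), 3960--3970.

\bibitem{Gus} J. Gustavsson, \emph{Gaussian fluctuations of eigenvalues in the GUE}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{41} (2005), 151--178.

\bibitem{Hoe} W. Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. \textbf{58} (1963), 13--30.

\bibitem{KM} Kiran Kumar A. S. and S. N. Maurya, \emph{Asymptotic behaviour of linear eigenvalue statistics of Hankel matrices}, arXiv:2104.07912.

\bibitem{KMS} Kiran Kumar A. S., S. N. Maurya and K. Saha, \emph{A non-Gaussian limit for linear eigenvalue statistics of Hankel matrices}, arXiv:2209.08252.

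\bibitem{Lau} R. B. Laughlin, \emph{Quantized Hall conductivity in two dimensions}, Phys. Rev. B \textbf{23} (1981), 5632--5633.

\bibitem{LSW} D.-Z. Liu, X. Sun and Z.-D. Wang, \emph{Fluctuations of eigenvalues for random Toeplitz and related matrices}, Electron. J. Probab. \textbf{17} (2012), no. 95.

\bibitem{MNSV} S. N. Majumdar, C. Nadal, A. Scardicchio and P. Vivo, \emph{Index distribution of Gaussian random matrices}, Phys. Rev. Lett. \textbf{103} (2009), 220603.

\bibitem{Pic} D. Pickrell, \emph{Invariant measures for unitary groups associated to Kac--Moody Lie algebras}, Mem. Amer. Math. Soc. \textbf{146} (2000), no. 693.

\bibitem{Tho} E. Thoma, \emph{Overcrowding and separation estimates for the Coulomb gas}, arXiv:2210.05902.

\bibitem{Weg} F. Wegner, \emph{Bounds on the density of states in disordered systems}, Z. Phys. B \textbf{44} (1981), 9--15.

\end{thebibliography}

\end{document}
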